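# Classification and Limits of Operations on M-convex Functions on Jump Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

M-convex functions on constant-parity jump systems generalize valuated matroids and the value functions of weighted matching problems. Kobayashi, Murota, and Tanaka proved that splitting, aggregation, convolution, composition, and transformation by networks preserve this class. We ask whether there are other such operations, and whether they build all M-convex functions from simple ones.

We first classify the operations that act on designated variables of functions with finite effective domain and preserve M-convexity whatever further variables are present. No linearity or continuity is assumed. Each such operation scales its inputs and composes them with one fixed M-convex function. We then prove an amalgamation theorem, which applies in particular to valuated even delta-matroids with full support. Using it, we show that every valuated even delta-matroid $f$ is a minor of one that cannot be built, with attained minima, unless a building block already has a minor equivalent to $f$. Hence the operations of Kobayashi, Murota, and Tanaka, with attained minima, generate all valuated even delta-matroids from no minor-closed class that omits one of them.

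## 1 Introduction

Jump systems [6] provide a common setting for matroids, delta-matroids, and degree sequences of graphs. Murota [13] introduced M-convex functions on constant-parity jump systems as their quantitative counterpart. Those defined on a unit cube are, up to sign, the valuated even delta-matroids of Dress and Wenzel [9].

Kobayashi, Murota, and Tanaka [12] showed that this class is closed under splitting, aggregation, convolution, composition, and transformation by networks. Induction by linking systems was added in [11], and [14] surveys the known operations. These results leave two questions. Is the list of operations complete? Does it give a constructive description of the class?

The first question needs a definition, since any rule that assigns one M-convex function to another preserves the class. The operations of [12] have a stronger property. They act on some of the variables, treat the others as parameters, and produce a function that is M-convex in all variables jointly. We call an operation with this property *admissible*.

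Our first result (Theorem 6) determines all admissible operations on functions with finite effective domain. They are exactly the maps

$$\Phi(f_1,\dots,f_k)(y)=\min_{x_1,\dots,x_k}\Big\{\sum_{i}\lambda_i f_i(x_i)+K(x_1,\dots,x_k,y)\Big\},$$

where $\lambda_i\ge 0$ and $K$ is M-convex. In this sense composition is the only operation. The closest results known to us concern other classes. They are Choi's theorem on completely positive maps [8], the classification of stability preservers by Borcea and Brändén [4], and a sufficient condition for preserving Lorentzian polynomials [7]. All three start from a linear map. Here min-plus linearity is part of the conclusion.

The second question has a long history for valuated matroids and gross substitutes valuations (see Table 1). The strongest of these results is due to Husić, Loho, Smith, and Végh [10]. They showed that matroids with linear weights do not generate all valuated matroids, which settled a question of Frank and a conjecture of Ostrovsky and Paes Leme. Balkanski and Paes Leme [1] asked whether some collection of operations generates all gross substitutes valuations from some simple class.

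**Table 1: Classes that fail to generate.**

| Target | Starting class | Operations | Source |
|---|---|---|---|
| Gross substitutes | Assignment valuations | Merge, endowment | [15] |
| Gross substitutes | Weighted matroid ranks on the same items | Merge, endowment | [17] |
| Valuated matroids | Matroids with linear weights | Minors, induction | [10] |
| Valuated even delta-matroids | Any minor-closed class omitting one of them | Those of [12], with attained minima | This paper |

For jump systems we can treat all starting classes at once. The tool is our second result (Theorem 8): two valuated even delta-matroids that agree on a common face have a common extension, under a regularity condition that always holds for full support. Matroids with a common restriction need not have an amalgam [16]. Our construction is modeled on the free splice of Bonin and Schmitt [3], and it rests on the convolution theorem of [12].

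The third result (Theorem 10) says that every valuated even delta-matroid $f$ has an extension $\hat f$ such that any network representing $\hat f$, with attained minima, has a piece with a minor equivalent to $f$. By the first result, the same obstruction applies to admissible operations on boundedly many variables, including any not yet described (Corollary 11).

We add a remark on method and scope. When the weights of a network are perturbed, the optimal value of each internal bit must satisfy every two-term exchange relation of the represented function. Such relations underlie the rigidity of valuations studied by Dress and Wenzel [9], and irreducibility was used for a generation problem in [17]. We attach configurations of von Staudt type that multiply a cross-ratio by three, which a 0–1 function cannot follow. The function $\hat f$ is not a valuated matroid, so Theorem 10 does not contain the theorem of [10]. Our results do not cover limits, or operations that are not admissible, such as adding two functions under a compatibility condition.

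## 2 Definitions and Exchange Axioms

Let $V$ be a finite set and let $\chi_v$ be the unit vector of $v\in V$. Distances in $\mathbf Z^V$ are $\ell_1$-distances, and $[x,y]$ is the box spanned by $x$ and $y$. An *$(x,y)$-increment* is a vector $s=\pm\chi_v$ with $x+s\in[x,y]$. For $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ put $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$. We call $f$ *M-convex* if it satisfies the following axiom.

**(M-EXC)** For $x,y\in\operatorname{dom}f$ and each $(x,y)$-increment $s$, some $(x+s,y)$-increment $t$ satisfies
$$f(x)+f(y)\ge f(x+s+t)+f(y-s-t).$$

The constant $+\infty$ counts as M-convex. A nonempty effective domain $J$ is a *constant-parity jump system*. This means that all distances in $J$ are even, and that for $x,y\in J$ and each $(x,y)$-increment $s$ there is an $(x+s,y)$-increment $t$ with $x+s+t\in J$.

**Theorem 1** ([13]). *Let $f$ be a function whose effective domain $J$ is a constant-parity jump system.*

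*(a) If for all $x,y\in J$ at distance four the inequality in (M-EXC) holds for some $s$ and $t$, then $f$ is M-convex.*

*(b) If $f$ is M-convex and $x\in J$ minimizes $f$ within distance two, then $x$ minimizes $f$.*

Elementary *splitting* replaces $f(x_0;\xi)$ by $f(x_0;\xi'+\xi'')$. Elementary *aggregation* replaces $f(x_0;\xi',\xi'')$ by its infimum subject to a given value of $\xi'+\xi''$. The *convolution* of $f_1$ and $f_2$ is $\inf_z\{f_1(z)+f_2(x-z)\}$. Their *composition* is $\inf_z\{f_1(x_1,z)+f_2(x_2,z)\}$.

**Theorem 2** ([12]). *Provided that the value $-\infty$ does not arise, M-convexity is preserved by coordinate inversion, restriction, 0-augmentation, direct sum, addition of a separable convex function, splitting, aggregation, convolution, composition, and transformation by networks.*

It follows that we may restrict a function to a box. We may also *contract* two variables, passing from $f(x_0;\xi',\xi'')$ to $\inf_\xi f(x_0;\xi,\xi)$: invert one of them, aggregate, and restrict to zero. Translation preserves M-convexity, and so does multiplication by $\lambda\ge0$, with the convention $\lambda\cdot(+\infty)=+\infty$.

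A *minor* of $f$ is its restriction to a box with side lengths at most one that meets $\operatorname{dom}f$. We regard it as a function on a unit cube $\{0,1\}^U$. Two functions on unit cubes are *equivalent* if they differ by renaming variables, replacing some $x_v$ by $1-x_v$ (*inversion*), and adding an affine function. A minor-closed class is understood to be closed under equivalence. An *extension* of a function on a cube is an M-convex function on a larger cube that restricts to it on a face.

We identify points of a cube with subsets, and write $x^{ij}$ for $x$ with coordinates $i$ and $j$ flipped. A *quadruple* is a four-dimensional face. Its eight points of the parity of $\operatorname{dom}f$ form four antipodal pairs, called *diagonals*. The *weight* of a diagonal $\{x,y\}$ is $f(x)+f(y)$, and the diagonal is *finite* if its weight is. The local condition of Theorem 1(a) then reads as follows.

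**(Q)** In every quadruple, the minimum weight is attained by at least two diagonals.

## 3 Basic Constructions

Let $h$ be M-convex on $\{0,1\}^U$. Let $Q_1,\dots,Q_m\subseteq\mathbf Z^{U\cup W}$ be finite constant-parity jump systems, where $W$ is a set of new variables. Extend $h$ by fixing these variables at zero, and put
$$h[Q_1,\dots,Q_m](x)=\min\{h(x-q_1-\dots-q_m)\mid q_k\in Q_k\}\qquad(x\in\{0,1\}^{U\cup W}).$$
This function is M-convex by Theorem 2. We use it with the following sets.

**Lemma 3.** *Let $R$ be a set of vectors $\pm\chi_v$, and let $t,s,u,u'$ be distinct variables not occurring in $R$. Then both*
$$\{\mathbf 0\}\cup(\chi_t+R)\qquad\text{and}\qquad\{\mathbf 0\}\cup\big(\{\chi_u,\chi_s\}+(\{\chi_{u'}\}\cup R)\big)$$
*are constant-parity jump systems.*

*Proof.* Every nonempty set of signed unit vectors is one, because its points are at mutual distance two. The first set is a translate of $\{-\chi_t\}\cup R$. The second is the restriction to $x_p=0$ of the sum of $\{\chi_u,\chi_s,\chi_p\}$ and $\{\chi_{u'},-\chi_p\}\cup R$, where $p$ is an auxiliary variable. □

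The next lemma is used in both the classification and the generation theorem.

**Lemma 4.** *Let $h(x;a,b)$ be M-convex. Suppose that $h(\cdot\,;1,0)\equiv+\infty$, and that neither $h(\cdot\,;0,0)$ nor $h(\cdot\,;1,1)$ is identically $+\infty$. Then these two slices have the same effective domain and differ by a constant.*

*Proof.* Apply (M-EXC) to finite points $(p;0,0)$ and $(q;1,1)$ with $s=\chi_a$. The increment $t$ must be $\chi_b$, so
$$h(p;0,0)+h(q;1,1)\ge h(p;1,1)+h(q;0,0).$$
Thus the domains agree. Interchanging $p$ and $q$ gives equality. □

To verify M-convexity without knowing the domain in advance, we use the following form of Theorem 1(a).

**Lemma 5.** *Let $h$ be a function on a cube whose effective domain $J$ has constant parity. Suppose that (Q) holds, and that $[x,y]$ contains a third point of $J$ whenever $x,y\in J$ are at distance at least four. Then $h$ is M-convex.*

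*Proof.* By induction, for distinct $x,y\in J$ some point of $J\cap[x,y]$ is at distance two from $y$.

Let $x,y\in J$ differ in coordinate $i$. We show, by induction on their distance, that $x^{ij}\in J\cap[x,y]$ for some $j\ne i$. Distance two is trivial. Otherwise take $y'\in J\cap[x,y]$ at distance two from $y$.

If $y'_i\ne y_i$, take $y''\in J\cap[x,y']$ at distance two from $y'$. By (Q), the quadruple spanned by $y$ and $y''$ has a second finite diagonal. One of its points agrees with $y$ in coordinate $i$, and we replace $y'$ by that point. So we may assume $y'_i=y_i$, and the induction hypothesis applies to $x$ and $y'$.

Hence $J$ is a constant-parity jump system, and Theorem 1(a) applies. □

## 4 Classification of Operations

In this section we show that every admissible operation is a composition.

Let $\mathcal M(X)$ be the set of M-convex functions on $\mathbf Z^X$ with finite, possibly empty, effective domain. An *operation* is an arbitrary map $\Phi$ that assigns a function $\mathbf Z^Y\to\mathbf R\cup\{+\infty\}$ to each element of $\mathcal M(X_1)\times\dots\times\mathcal M(X_k)$. It has $|X_1|+\dots+|X_k|+|Y|$ *active variables*. It is *admissible* if, for all finite sets $Z_i$ of further variables and all $f_i\in\mathcal M(X_i\cup Z_i)$, the function
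$$(y,z_1,\dots,z_k)\ \longmapsto\ \Phi\big(f_1(\cdot,z_1),\dots,f_k(\cdot,z_k)\big)(y)\tag{1}$$
is M-convex.

**Theorem 6.** *An operation $\Phi$ is admissible if and only if there are $\lambda_1,\dots,\lambda_k\ge0$ and an M-convex function $K$ on $\mathbf Z^{X_1}\times\dots\times\mathbf Z^{X_k}\times\mathbf Z^Y$ such that*
$$\Phi(f_1,\dots,f_k)(y)=\min_{x_1,\dots,x_k}\Big\{\sum_i\lambda_if_i(x_i)+K(x_1,\dots,x_k,y)\Big\}.$$

We call $K$ the *kernel* of $\Phi$. The "if" part follows from Theorem 2.

For the converse, let $\Phi$ be admissible. If some argument is identically $+\infty$, then so is the output. Otherwise, giving that argument one further variable would make (1) finite at two points at distance one.

Write $\delta_x$ for the function that is $0$ at $x$ and $+\infty$ elsewhere. We first show that $\Phi$ is determined by its values on the functions $\delta_x+c$.

**Lemma 7.** *Fix $y$ and all arguments of $\Phi$ but one, and let $\varphi(f)$ be the resulting value. Then*
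$$\varphi(f)=\min_{x\in\operatorname{dom}f}\varphi(\delta_x+f(x)).$$

*Proof.* We use induction on $|\operatorname{dom}f|$, and may assume $|\operatorname{dom}f|\ge2$. Choose a variable $v$ whose least and greatest values on $\operatorname{dom}f$ are $l<m$. Let $f'$ and $f''$ be the restrictions of $f$ to $x_v\le m-1$ and to $x_v\ge l+1$. Their domains are smaller and cover $\operatorname{dom}f$, so it suffices to prove
$$\varphi(f)=\min\{\varphi(f'),\varphi(f'')\}.\tag{2}$$

For nonzero $p\in\mathbf R^2$, let $f_p=f'$ if $p(1)=0$, let $f_p=f''$ if $p(2)=0$, and let $f_p=f$ otherwise. If all three values in (2) are infinite, we are done. So choose $q\neq\mathbf 0$ with $\varphi(f_q)$ finite.

Let $p_1,p_2,p_3\in\mathbf R^2$ be pairwise independent. Consider the matroid of rank three on the vectors
$$a=(1,0,0),\quad b=(0,1,0),\quad z_i=(p_i,\det(q,p_i))\ \ (i=1,2,3),\quad z_4=(0,0,1).$$
Let $\Gamma(\alpha,\beta,z)$ be $0$ on the bases and $+\infty$ elsewhere. Here $\alpha=0$ means that $a$ is in the basis, $\beta=1$ means that $b$ is in the basis, and $z\subseteq\{z_1,\dots,z_4\}$ is the rest of the basis. Writing $x=(x_0;x_v)$, define
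$$H(x,z)=\min\{f(x_0;r+\alpha)+\Gamma(\alpha,\beta,z)\mid x_v=r+\beta,\ l\le r\le m-1\}.$$
This function arises by splitting, restriction, composition, and aggregation, so it is M-convex.

Suppose $|z|=2$. Then $\Gamma$ is finite only if $\alpha=\beta$. The choice $\alpha=\beta=0$ contributes $f'$, and $\alpha=\beta=1$ contributes $f''$. Up to sign, the determinants of $(z_i,z_4,a)$ and $(z_i,z_4,b)$ are $p_i(2)$ and $p_i(1)$. For distinct $i,j\le3$, those of $(z_i,z_j,a)$ and $(z_i,z_j,b)$ are $q(2)\det(p_i,p_j)$ and $q(1)\det(p_i,p_j)$. Therefore
$$H(\cdot,\{z_i,z_4\})=f_{p_i},\qquad H(\cdot,\{z_i,z_j\})=f_q .$$
The slices with $|z|=0$ or $|z|=4$ are identically $+\infty$.

By admissibility, $z\mapsto\varphi(H(\cdot,z))$ is M-convex. By (Q), the minimum of the three numbers $\varphi(f_{p_i})$ is attained at least twice. We apply this to three choices of $(p_1,p_2,p_3)$.

- The vectors $(0,1),(1,1),(1,2)$ give $\varphi(f')\ge\varphi(f)$.
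- The vectors $(1,0),(1,1),(1,2)$ give $\varphi(f'')\ge\varphi(f)$.
- The vectors $(1,0),(0,1),(1,1)$ give $\varphi(f)\ge\min\{\varphi(f'),\varphi(f'')\}$.

This proves (2). □

*Proof of Theorem 6.* For $x=(x_1,\dots,x_k)$ and $c\in\mathbf R^k$, put
$$\theta(x,y;c)=\Phi(\delta_{x_1}+c_1,\dots,\delta_{x_k}+c_k)(y),\qquad K(x,y)=\theta(x,y;\mathbf 0).$$
Applying Lemma 7 to each argument gives
$$\Phi(f_1,\dots,f_k)(y)=\min_{x_i\in\operatorname{dom}f_i}\theta\big(x,y;f_1(x_1),\dots,f_k(x_k)\big).$$

For a box $B$, let $I_B(x,z)$ be $0$ if $x=z\in B$, and $+\infty$ otherwise. With inputs $I_{B_i}$, the function (1) is the restriction of $K$ to $B_1\times\dots\times B_k\times\mathbf Z^Y$. The boxes are arbitrary, so $K$ is M-convex. (This step is borrowed from Choi [8].) It remains to show that $\theta(x,y;c)=K(x,y)+\sum_i\lambda_ic_i$.

A *wire* is a function of two further variables with effective domain $\{(0,0),(1,1)\}$. It is M-convex whatever its two values are. Let $e_i$ be the $i$th unit vector of $\mathbf R^k$.

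*Step 1.* Suppose $\theta(x,y;c)$ is finite. Use the inputs $\delta_{x_j}+c_j$, and add to the $i$th one two wires with values $(0,t)$ and $(0,-t)$. At $y$, the function (1) is finite when both wires are off and when both are on. By Lemma 4 it is finite when only the first is on. So $\theta(x,y;c+te_i)$ is finite. Hence $\theta(x,y;c)$ is finite exactly when $(x,y)\in\operatorname{dom}K$. We may assume $\operatorname{dom}K\neq\emptyset$.

*Step 2.* Let $(x,y),(x',y')\in\operatorname{dom}K$ and $c,c'\in\mathbf R^k$. As the $j$th input, take the direct sum of $I_{B_j}$, where $x_j,x_j'\in B_j$, and a wire with values $(c_j,c_j')$. Add to the $i$th input a wire with values $(0,t)$. Lemma 4, applied to this last wire, gives
$$\theta(x,y;c+te_i)-\theta(x,y;c)=\theta(x',y';c'+te_i)-\theta(x',y';c').$$
The difference is therefore a function $D_i(t)$ of $t$ alone, and $D_i$ is additive.

*Step 3.* Let $t\ge0$. The function on the two-element subsets of a four-element set that equals $t$ on one subset and $0$ on the others is M-convex. Use the inputs $\delta_{x_j}$, and add this function to the $i$th one. Then (Q), applied at a point $(x,y)\in\operatorname{dom}K$, gives $D_i(t)\ge0$.

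An additive function that is nonnegative on $t\ge0$ has the form $\lambda_it$ with $\lambda_i\ge0$. This completes the proof. □

## 5 Amalgamation

We now glue two M-convex functions along a common face.

Let $X$, $S$, $T$ be disjoint, with $X\ne\emptyset$. Write a function on $\{0,1\}^{X\cup S}$ as $f(\xi,A)$, with $\xi\subseteq X$ and $A\subseteq S$. For $\eta\subseteq X$ of odd size, put
$$N_\eta=\{s\in S\mid f(\eta,\{s\})<+\infty\}.$$
We say that $f$ is *regular along $X$* if $f(\xi,\emptyset)$ is finite for all even $\xi$, and
$$|A\cap N_\eta|\ge\min\{2,|A|-1\}\qquad\text{for all }(\xi,A)\in\operatorname{dom}f\text{ and all odd }\eta.\tag{3}$$
Condition (3) holds whenever each $N_\eta$ misses at most one element of $S$.

**Theorem 8.** *Let $f$ on $\{0,1\}^{X\cup S}$ and $g$ on $\{0,1\}^{X\cup T}$ be M-convex and regular along $X$, with $f(\cdot,\emptyset)=g(\cdot,\emptyset)$. Then there is an M-convex function $h$ on $\{0,1\}^{X\cup S\cup T}$ such that $h(\xi,A,\emptyset)=f(\xi,A)$ and $h(\xi,\emptyset,B)=g(\xi,B)$.*

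*Proof.* For $x=(\xi,A,B)$ put $d(x)=|A|-|B|$, and define
$$F(x)=\min\{f(\xi,A')\mid A'\subseteq A,\ |A'|=d(x)\},$$
$$G(x)=\min\{g(\xi,B')\mid B'\subseteq B,\ |B'|=-d(x)\}.$$
We have $F=f[Q_t:t\in T]$ with $Q_t=\{\mathbf 0\}\cup\{\chi_t+\chi_s\mid s\in S\}$. So $F$ is M-convex, and by symmetry so is $G$. They are finite only on $d\ge0$ and on $d\le0$, respectively, and they agree on $d=0$.

For a large constant $L$, put
$$h=\min\{F,G\}-L\min\{|A|,|B|\}=\min\{F,G\}+\tfrac L2\big(|d|-|A|-|B|\big).$$
This function has the required restrictions. Its effective domain $J$ consists of even points and has the following properties.

- Every even point with $d=0$ lies in $J$.
- An even point with $d=1$ lies in $J$ if and only if $A\cap N_\xi\ne\emptyset$.
- If $x\in J$ and $d(x)\ge2$, then $|A\cap N_\eta|\ge\min\{2,d(x)-1\}$ for every odd $\eta$.

We check the hypotheses of Lemma 5 for $x,y\in J$ at distance at least four. If both points satisfy $d\ge0$, or both satisfy $d\le0$, we use the exchange axiom for $F$ or $G$. By symmetry we may therefore assume $d(x)\ge-d(y)>0$. Write $x=(\xi,A,B)$.

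A coordinate in which $x$ and $y$ differ is a *down*, *up*, or *neutral* step according as flipping it in $x$ decreases, increases, or preserves $d$. Down steps outnumber up steps by $d(x)-d(y)\ge d(x)+1$.

*A third point in $[x,y]$.* If $d(x)$ is even, take $d(x)$ down steps. If $d(x)$ is odd and a neutral step exists, take that step and $d(x)$ down steps. In both cases we reach a point with $d=0$.

Otherwise $\xi$ is odd and there is no neutral step. Fix $s\in A\cap N_\xi$. If $d(x)\ge3$, take $d(x)-1$ down steps that keep $s$. If $d(x)=1$, then $d(y)=-1$, so there are at least three down steps and at least one up step. Take an up step and a down step that keeps $s$. In both cases we reach a point of $J$ with $d=1$, distinct from $x$ and $y$.

*Distance four.* We need another diagonal of no greater weight. In Cases 1 to 3 we find a finite diagonal on which the sum of $|d|$ is smaller. This suffices when $L$ is large, since $J$ is finite.

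**Case 1.** There are two down steps and two neutral steps, or $(d(x),d(y))=(2,-2)$. Then some diagonal has $d=0$ at both ends.

**Case 2.** $(d(x),d(y))=(2,-1)$. There are three down steps and one neutral step. Let $\eta$ be the $X$-part of $y$, and fix $s\in A\cap N_\eta$. The neutral step, together with a down step that keeps $s$, leads to a point of $J$ with $d=1$. Its antipode has $d=0$.

**Case 3.** $(d(x),d(y))=(3,-1)$. There are four down steps, and $|A\cap N_\xi|\ge2$. Fix two elements of $A\cap N_\xi$, and divide the steps into two pairs so that neither pair removes both. The resulting diagonal is finite and has $d=1$ at both ends.

**Case 4.** There are three down steps and one up step. The quadruple has a corner $(\xi,A_1,B_1)$ with $d=2$, whose opposite corner $(\xi,A_2,B_2)$ has $d=-2$. Each diagonal is obtained by flipping one coordinate $k$ of the quadruple in both corners. Up to a constant independent of $k$, its weight is
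$$\min_{s\in A_1\setminus\{k\}}f(\xi,\{s\})+\min_{t\in B_2\setminus\{k\}}g(\xi,\{t\}).$$
Let $s^*\in A_1$ and $t^*\in B_2$ be minimizers over the whole sets. At least two of the four coordinates $k$ lie outside $\{s^*,t^*\}$, and each of them gives the minimum weight. □

If $f$ and $g$ are finite at all even points, then they are regular along $X$, and $h$ is finite at all even points too. After inversions, this gives the following.

**Corollary 9.** *Two valuated even delta-matroids with full support that agree on a common face of positive dimension have a common extension with full support.*

## 6 Generation by Networks

A *network* consists of finitely many M-convex functions in disjoint variables, called *pieces*, together with a set of disjoint pairs of their variables. The unpaired variables are *terminals*. The network *represents* $f$ if, for each value $x$ of the terminals, $f(x)$ is the minimum of the sum of the pieces subject to equality in each pair. We require this minimum to be attained.

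Every construction by the operations of Theorem 2, with attained infima, is a network. Its pieces are the starting functions and auxiliary functions of at most three variables. The auxiliary functions are the indicators of the equations $\xi=0$, $\xi\pm\xi'=0$, and $\xi+\xi'=\xi''$, and convex functions on the line $\xi=\xi'$.

By Theorem 6, a construction that also uses admissible operations is again a network. The kernels become additional pieces, and pieces may be multiplied by nonnegative constants.

**Theorem 10.** *Every M-convex function $f\not\equiv+\infty$ on a unit cube has an extension $\hat f$ such that every network representing $\hat f$ has a piece with a minor equivalent to $f$.*

**Corollary 11.** *Let $\mathcal C$ be a minor-closed class of M-convex functions that omits some M-convex function $f\not\equiv+\infty$ on a unit cube.*

*(a) Some M-convex function on a unit cube cannot be obtained from $\mathcal C$ by the operations of Theorem 2 with attained infima.*

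*(b) Suppose that $\mathcal C$ is also closed under multiplication by nonnegative constants. Then, for each fixed $d$, statement (a) remains true when all admissible operations with at most $d$ active variables are allowed as well.*

*Proof.* Add variables fixed at zero until $f$ has more than $\max\{3,d\}$ variables. The enlarged function is still outside $\mathcal C$, and it is not equivalent to a minor of any auxiliary piece or kernel. Apply Theorem 10 to it. □

For example, the corollary excludes starting from all functions of bounded dimension, or from all constant-parity jump systems with linear costs.

We prove Theorem 10 from three lemmas. A *tie* of $f$ is a quadruple with exactly two finite diagonals. A function $\sigma:\operatorname{dom}f\to\mathbf R$ is *balanced* if it gives these two diagonals equal weight in every tie. Ties depend only on $\operatorname{dom}f$. By (Q), every M-convex function with this effective domain is balanced.

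The first lemma is proved in Section 7.

**Lemma 12.** *Every M-convex function $f\not\equiv+\infty$ on a cube has an extension $\hat f$ with the following property. If $\sigma:\operatorname{dom}\hat f\to\{0,1\}$ is balanced, then in each quadruple of $f$ all finite diagonals have the same $\sigma$-weight.*

Call $f$ *ample* if it has at least five variables and $\operatorname{dom}f$ contains every point of the cube at distance $0$, $2$, or $4$ from some point $x_0$. A *literal* is one of the functions $0$, $1$, $x_i$, $1-x_i$.

**Lemma 13.** *Let $f$ be M-convex and ample, and let $\sigma:\operatorname{dom}f\to\mathbf R$.*

*(a) If in each quadruple all finite diagonals have the same $\sigma$-weight, then $\sigma$ is affine.*

*(b) If $\sigma$ is affine and takes values in $\{0,1\}$, then $\sigma$ is a literal.*

*Proof.* By inversion, assume $x_0=\emptyset$.

(a) Subtract a constant so that $\sigma(\emptyset)=0$. For distinct $i,j,k,l$ we have $\sigma(ij)+\sigma(kl)=\sigma(ik)+\sigma(jl)$. Hence $p_i=\frac12(\sigma(ij)+\sigma(ik)-\sigma(jk))$ does not depend on $j$ and $k$, and $\sigma(ij)=p_i+p_j$. By Theorem 1(a), both $\sigma-p$ and $p-\sigma$ are M-convex on $\operatorname{dom}f$. They vanish within distance two of $\emptyset$, so they vanish everywhere by Theorem 1(b).

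(b) Replacing $\sigma$ by $1-\sigma$ if necessary, write $\sigma(x)=\sum_ip_ix_i$. All sums of two or four distinct coefficients lie in $\{0,1\}$. So the numbers $2p_i$ lie in $\{-1,0,1,2\}$ and have a common parity. If they are odd, at most one is $-1$, and then four coefficients sum to $2$, a contradiction. Thus each $p_i$ is $0$ or $1$, and at most one is $1$. □

Now let $g$ be M-convex on a cube, and let $E$ be a set of disjoint pairs of its variables. For $\zeta\in\{0,1\}^E$, let $g(x,\zeta)$ be the value with terminals $x$ and both variables of each pair $e$ equal to $\zeta_e$. For $w\in\mathbf R^E$ put
$$f_w(x)=\min_\zeta\{g(x,\zeta)+w\cdot\zeta\}.$$
The functions $f_w$ are M-convex and have a common effective domain. For $w$ outside finitely many hyperplanes, the minimizer $\zeta(x)$ is unique at each point $x$ of this domain, and
$$\zeta_e(x)=\partial f_w(x)/\partial w_e.\tag{4}$$
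We call such $w$ *generic*.

**Lemma 14.** *If $f_{\mathbf 0}$ is ample and $f_w-f_{\mathbf 0}$ is affine for every $w$, then $f_{\mathbf 0}$ is equivalent to a minor of $g$.*

*Proof.* We use induction on $|E|$; the case $E=\emptyset$ is trivial. Fix $e=\{a,b\}\in E$. We will pass to a minor of $g$ with one pair fewer, whose functions $f'_{w'}$ differ from $f_{\mathbf 0}$ by affine functions. Call $(x,\zeta)$ *feasible* if $g(x,\zeta)$ is finite.

**Case 1.** There is $\varepsilon\in\{0,1\}$ such that every $x\in\operatorname{dom}f_{\mathbf 0}$ has a feasible $\zeta$ with $\zeta_e=\varepsilon$. Fix $a$ and $b$ at $\varepsilon$. For each $w'$, the new function $f'_{w'}$ equals $f_{(w',w_e)}$ up to a constant, once $w_e$ is large enough with the appropriate sign.

**Case 2.** There is no such $\varepsilon$. Let $\sigma_1(x)$ and $\sigma_2(x)$ be the least and the greatest feasible value of $\zeta_e$. They equal $\zeta_e(x)$ for generic $w$ with $w_e$ very large and very negative, respectively. By (4) and Lemma 13(b), both are literals.

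We have $\sigma_1\le\sigma_2$, $\sigma_1\not\equiv0$, and $\sigma_2\not\equiv1$, so neither is constant. Since $f_{\mathbf 0}$ is ample, any two variables take all four pairs of values on its domain. Hence $\sigma_1=\sigma_2$. After an inversion, there is a terminal $i$ such that $\zeta_e=x_i$ at every feasible point.

Contract all pairs other than $e$, with weights $w'$. This gives an M-convex function whose slices we denote by $g_{\alpha\beta\gamma}$, according to the values of $(x_i,x_a,x_b)$. The slices $g_{011}$ and $g_{100}$ are identically $+\infty$. The slices $g_{000}$ and $g_{111}$ are the two nonempty halves of $f_{(w',0)}$.

Apply (M-EXC) to a finite point of $g_{000}$ and a finite point of $g_{111}$, with $s=\chi_a$. The increment $t$ cannot be $\chi_b$. If $t=\chi_i$, we obtain a finite point of $g_{001}$. Otherwise we obtain a finite point of $g_{010}$. By the symmetry between $a$ and $b$, assume $g_{010}\not\equiv+\infty$. This property does not depend on $w'$.

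Apply Lemma 4 to the variables $(x_b,x_i)$, with $x_a=1$. It shows that $g_{010}-g_{111}$ is a constant. Now fix $x_i=x_b=0$, and use $a$ as the terminal in place of $i$. The new function $f'_{w'}$ has halves $g_{000}$ and $g_{010}$, so it differs from $f_{(w',0)}$ by a multiple of that terminal.

In both cases the induction hypothesis applies. □

*Proof of Theorem 10.* Let $V$ be the set of variables of $f$. Adding variables fixed at zero, we may assume $|V|\ge4$.

For $h\not\equiv+\infty$ on $\{0,1\}^U$, take a set $W$ of $|U|+4$ new variables, and put
$$h^\sharp=h[Q_t:t\in W],\qquad Q_t=\{\mathbf 0\}\cup\{\chi_t\pm\chi_v\mid v\in U\}.$$
This is an extension of $h$. It is finite at every point of the right parity that contains at least $|U|$ elements of $W$, since surplus moves can cancel in pairs. In particular, $h^\sharp$ is ample.

With a new variable $i'$ for each $i\in V$, define
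$$f_1=f^\sharp,\qquad f_2=f_1\big[\{\mathbf 0,\chi_{i'}+\chi_i\}:i\in V\big],\qquad f_3=f_2^\sharp .$$
For distinct $i,j\in V$, the following hold.

1. Two points of $\operatorname{dom}f_3$ differ exactly in $i$ and $j$.
2. The set $\operatorname{dom}f_3$ is invariant under neither $(x_i,x_j)\mapsto(x_j,x_i)$ nor $(x_i,x_j)\mapsto(1-x_j,1-x_i)$.

The first property already holds for $f_1$. For the second, consider the points of $f_2$ in which all new variables of $f_1$ equal $1$ and $i'$ is the only primed variable equal to $1$. Such a point of the right parity is finite exactly when $x_i=1$, and both values of $x_j$ then occur.

Let $\hat f$ be the extension of $f_3$ given by Lemma 12, and take a network representing it. Restrict the paired variables to an interval $[-R,R]$ large enough to retain a minimizer for each point of $\operatorname{dom}\hat f$, and restrict the terminals to $\{0,1\}$. Split each paired variable as $-R$ plus a sum of $2R$ bits, and pair corresponding bits. The direct sum $g$ of the split pieces is M-convex on a cube, and it still represents $\hat f$.

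Each $\hat f_w$ is balanced. By (4), so is each $\zeta_e$ for generic $w$. Lemmas 12 and 13(a) show that $\zeta_e$ is affine on $\operatorname{dom}f_3$. Since $\hat f_w$ is continuous and piecewise linear in $w$, the difference $\hat f_w-\hat f$ is affine on $\operatorname{dom}f_3$ for every $w$. Fix the terminals outside the face of $f_3$ and apply Lemma 14. It shows that $f_3$ is equivalent to a minor of $g$.

Each piece has constant parity. By property 1, the bits corresponding to $V$ therefore belong to a single piece. The domain of $g$ is symmetric in any two bits of the same original variable. By property 2, the bits corresponding to $V$ therefore come from distinct variables of that piece. Fixing all other bits at the face of $f$ gives a minor of that piece equivalent to $f$. □

## 7 Proof of Lemma 12

We treat one pair of diagonals at a time. Let $X=\{1,2,3,4\}$. For a function $\sigma$ on a quadruple with variables $X$, put
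$$\Delta(\sigma)=\sigma(12)+\sigma(34)-\sigma(13)-\sigma(24).$$
Section 7.1 constructs a function whose ties make $\Delta$ divisible by three. Section 7.2 prepares an arbitrary function for amalgamation with it.

### 7.1 The tripling configuration

**Lemma 15.** *Let $u$ be M-convex on $\{0,1\}^X$ and finite at all even points. There is an M-convex function $g$ on a cube $\{0,1\}^{X\cup T}$, regular along $X$ and with $g(\cdot,\emptyset)=u$, such that every integer-valued balanced $\sigma$ on $\operatorname{dom}g$ satisfies $\Delta(\sigma)\equiv0\pmod 3$ on the face of $u$.*

*Proof.* We may assume $u(\emptyset)=0$. We work over the field of Hahn series with complex coefficients and real exponents, which is algebraically closed. For a skew-symmetric matrix $M$ over this field, the function $Z\mapsto\operatorname{val}\operatorname{Pf}M[Z]$ is M-convex [9].

The four diagonal weights of $u$ attain their minimum twice. So there are four series with these valuations and sum zero: choose three of them generically, and solve for one of minimum valuation. Since
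$$\operatorname{Pf}M[X]=M_{12}M_{34}-M_{13}M_{24}+M_{14}M_{23},$$
we obtain a matrix on $X$ that represents $u$.

Put $\rho=M_{12}/M_{13}$, and choose $a$ with $\rho a^3=M_{42}/M_{43}$. Let $T$ consist of an element $c$ and elements $r_{ij}$ for $0\le i,j\le3$. Extend $M$ by the following rules.

- Row $r_{ij}$ has the entries $(\rho a^i,a^j,1)$ in columns $(2,3,c)$.
- The entries between any two elements $r_{ij}$ are zero.
- The entries in positions $(1,r_{00})$ and $(4,r_{30})$ are zero.
- All remaining entries are generic.

Let $g=\operatorname{val}\operatorname{Pf}M[\cdot]$.

For odd $\eta\subseteq X$ and $t\in T$, the Pfaffian of $\eta\cup\{t\}$ is a linear form in the entries $M_{jt}$, $j\in\eta$, with nonzero coefficients. It can vanish only if $t=r_{00}$ and $\eta\in\{1,123\}$, or if $t=r_{30}$ and $\eta\in\{4,234\}$. In every other case it involves a generic entry or is a single nonzero entry. So $g$ is regular along $X$.

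Suppose that $M_{rr'}=0$, and that rows $r$ and $r'$ are proportional, with nonzero entries, in columns $k$ and $l$. Then the Pfaffians of $\{r,r'\}$ and $\{r,r',k,l\}$ vanish. Hence the subsets of $\{r,r',k,l\}$ form a tie, and
$$\sigma(rk)-\sigma(rl)=\sigma(r'k)-\sigma(r'l).$$

It follows that, for $r=r_{ij}$,

- $\sigma(r2)-\sigma(rc)$ is a number $\alpha_i$ depending only on $i$;
- $\sigma(r3)-\sigma(rc)$ is a number $\beta_j$ depending only on $j$;
- $\sigma(r2)-\sigma(r3)=\alpha_i-\beta_j$ is a number $\gamma_{i-j}$ depending only on $i-j$.

Thus $\alpha_{i+1}-\alpha_i=\gamma_1-\gamma_0$ for $i=0,1,2$, and so $\gamma_3-\gamma_0=3(\gamma_1-\gamma_0)$. The ties of row $1$ with $r_{00}$ and of row $4$ with $r_{30}$ give $\sigma(12)-\sigma(13)=\gamma_0$ and $\sigma(24)-\sigma(34)=\gamma_3$. Therefore $\Delta(\sigma)=-3(\gamma_1-\gamma_0)$. □

### 7.2 Moving a quadruple to a regular position

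**Lemma 16.** *Let $h$ be M-convex on $\{0,1\}^U$, where $X\subseteq U$, and suppose that $\emptyset,12,34,13,24\in\operatorname{dom}h$. Then $h$ has an extension $h'$, regular along $X$, with the following property. For every balanced $\sigma$ on $\operatorname{dom}h'$, the value of $\Delta(\sigma)$ on the original quadruple of $h$ equals its value on the quadruple of $h'$ in which all variables outside $X$ are zero.*

*Proof.* A *gate* with source $s$ and target set $R$ is the second set in Lemma 3, with new variables $u$ and $u'$. Its *state* is $(x_u,x_{u'})$. In $h[\text{gates}]$, each gate subtracts a displacement from the old variables before $h$ is evaluated. With $r$ ranging over $R$, the displacements are:

| State | $(1,1)$ | $(1,0)$ | $(0,1)$ | $(0,0)$ |
|---|---|---|---|---|
| Displacement | $\mathbf 0$ | $r$ | $\chi_s$ | $\mathbf 0$ or $\chi_s+r$ |

The face on which all gates have state $(1,1)$ is $h$. The points $12,34,13,24$ remain finite whenever every gate has state $(1,1)$ or $(0,0)$. We switch the gates from $(1,1)$ to $(0,0)$ one at a time.

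Consider two of these four points, $p$ and $p'$, at distance two, and the quadruple they span together with the two variables of the gate being switched. Suppose that one of the states $(1,0)$ and $(0,1)$ is infeasible throughout this quadruple. Then the quadruple is a tie, so the switch preserves $\sigma(p)-\sigma(p')$.

*Stage 1.* Use a gate with source $1$ and target set $\{\chi_4\}$, and a gate with source $2$ and target set $\{\chi_3\}$. All displacements are nonnegative.

For the first gate, state $(1,0)$ is infeasible when $x_4=0$, and state $(0,1)$ is infeasible when $x_1=0$. So its switch preserves $\sigma(12)-\sigma(13)$ and $\sigma(24)-\sigma(34)$. In the same way, the second switch preserves $\sigma(12)-\sigma(24)$ and $\sigma(13)-\sigma(34)$. Each switch thus preserves $\Delta$.

With both gates in state $(0,0)$, the points $14$, $23$, and $1234$ are finite as well, since they can be displaced to $\emptyset$. Call the resulting function $h_1$, and let $S$ be the set of its variables outside $X$.

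*Stage 2.* For each $s\in S$, add to $h_1$ a gate with source $s$, variables $u_s,u_s'$, and target set $\{\pm\chi_j\mid j\in X\}$. Call the result $h'$. When $x_s=0$, state $(0,1)$ of this gate is infeasible. Hence each switch preserves $\Delta$.

It remains to check regularity. All even subsets of $X$ are finite for $h'$. For odd $\eta\subseteq X$, the points $\eta\cup\{s\}$ and $\eta\cup\{u_s\}$ can be displaced to even subsets of $X$. So $N_\eta$ contains every $s$ and every $u_s$. A finite point that contains $u_s'$ also contains $s$ or $u_s$. Therefore at least half of its elements outside $X$ belong to $N_\eta$, which gives (3). □

### 7.3 Completion of the proof

Take two finite diagonals of a quadruple of $f$. If the quadruple is a tie, every balanced function already gives them equal weight.

Otherwise there is a third finite diagonal. Invert variables so that one of its points is $\emptyset$, and name the variables of the quadruple so that the two given diagonals are $\{12,34\}$ and $\{13,24\}$.

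Apply Lemma 16 to the extension constructed so far, which initially is $f$ itself. Apply Lemma 15 to the new quadruple, and amalgamate the two functions by Theorem 8. Ties of either function remain ties of the amalgam. Hence every balanced $\sigma$ with values in $\{0,1\}$ satisfies $\Delta(\sigma)\equiv0\pmod3$ on the original quadruple. Since $|\Delta(\sigma)|\le2$, we have $\Delta(\sigma)=0$.

Undo the inversions, and repeat for each of the finitely many pairs of diagonals of $f$. Later extensions retain all earlier ties, so the last extension has the required property. □
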